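# A half-observation correction for Gaussian confidence intervals in regression discontinuity designs with bounded outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With outcomes in $[0,1]$, the bias-aware confidence interval computed as if the errors were normal with variance $1/4$ is short, but it can undercover. We ask how much must be added to make it valid in every finite sample. At confidence levels of 90% and above, it suffices to count the largest weight twice in the variance and to move each endpoint outward by half of that weight. The result holds for arbitrary weights, sample sizes, smoothness classes, and bounded outcome distributions, and the constant one half cannot be reduced. It rests on a new form of Hoeffding's inequality with unequal ranges, in which the bound is the normal tail itself after a continuity correction. The corrected interval requires no simulation and is asymptotically the shortest valid fixed-length interval around a local average. It also extends to fuzzy designs.

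## 1. Introduction

Bias-aware confidence intervals for regression discontinuity (RD) designs combine a linear estimator, a bound on its bias, and a normal approximation (Armstrong and Kolesár, 2018; Kolesár and Rothe, 2018; Imbens and Wager, 2019). They are valid in finite samples when the errors are normal with known variance. For other outcomes their justification is asymptotic, although the estimator may put its weight on only a few dozen observations.

Ishihara, Sawada, and Yata (2025), henceforth ISY, propose two intervals that avoid the approximation. For binary outcomes, they simulate the least favorable distribution in a Lipschitz class and combine two one-sided tests. For general bounded outcomes, where that argument is unavailable, they use Hoeffding's inequality. As a benchmark, they also report the Gaussian interval with every variance set to $1/4$. The benchmark is the shortest interval in each of their simulations. However, in one design its coverage is 94.3% at a nominal level of 95%, and they set it aside.

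In this study, we ask how far the benchmark is from being valid. Let $w$ be the vector of weights and let $B$ bound the bias. We show that, for every $\alpha\le 0.1$, the interval

$$
\hat\tau\pm\left\{\tfrac12\|w\|_\infty+s\cdot \mathrm{cv}_\alpha(B/s)\right\},\qquad s^2=\tfrac14\left(\|w\|_2^2+\|w\|_\infty^2\right),
$$

has coverage at least $1-\alpha$ for all independent outcomes in $[0,1]$. Here $\mathrm{cv}_\alpha$ is the usual folded normal critical value. The term $\|w\|_\infty/2$ is the continuity correction of Yates (1934), applied to the largest weight. We also show that no smaller multiple of $\|w\|_\infty$ works.

The correction is surprisingly small. The discreteness of a symmetric binomial variable already requires all of it, and skewness moves a quantile by an amount of the same order. However, outcomes that are skewed have variance below $1/4$. Our result shows that this loss of variance pays for the skewness in every finite sample.

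The corrected interval does not split $\alpha$ between two one-sided tests, and it avoids the slack in Hoeffding's inequality. With mean squared error (MSE) optimal kernel weights in large samples, its 95% half-length is at least 23% smaller than that of ISY's interval for bounded outcomes. It is also at least 10% smaller than their critical value for testing a zero effect with binary outcomes. Negative weights are allowed, so local linear estimators are covered.

We also contribute to the literature on normal tail bounds for sums of bounded variables, which starts from Hoeffding (1963). Pinelis (2006) bounds the tail by about $5.7$ times the normal tail. Without a shift, the best factor is about $3.18$ even for weighted random signs (Bentkus and Dzindzalieva, 2015), so such bounds cannot recover the normal quantile. Talagrand (1995) and Fan, Grama, and Liu (2012) obtain the normal shape with remainder terms. Tusnády's lemma (see Carter and Pollard, 2004) and Zubkov and Serov (2013) give comparisons without a remainder, but for binomial variables.

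The closest result is that of Austern and Mackey (2022, Theorems 2 and 3). For nonidentical summands, they use the true variances, shift the threshold by the full largest range, and add a remainder to the normal tail. Their bound for identical summands also counts one extra observation in the variance. Our bound uses only the ranges, shifts by half of the largest one, and has no remainder. Unlike their empirical bounds, or the interval for a bounded mean studied by Ming et al. (2026), it does not adapt to a small variance.

Our proof borrows three ideas. We maximize over success probabilities with a fixed total mean, as in Hoeffding (1956). We differentiate the tail probability using the formula of Margulis (1974) and Russo (1981). We then compare the resulting integral with a normal integral, as Carter and Pollard (2004) and Zubkov and Serov (2013) do for the beta integral.

## 2. The corrected interval and its properties

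### 2.1. Setting

As in ISY, we condition on the running variables $R_1,\dots,R_n$ and place the cutoff at the origin. The outcomes $Y_1,\dots,Y_n$ are independent and take values in $[0,1]$. The parameter $\tau$ is the jump of the regression function at the cutoff. We consider a linear estimator

$$
\hat\tau=w_0+\sum_{i=1}^n w_iY_i,
$$

where $w_0$ and $w=(w_1,\dots,w_n)'\neq0$ do not depend on the outcomes. The weights may have either sign.

The smoothness class enters only through a known bound $B\ge|E\hat\tau-\tau|$. For example, call $\hat\tau$ a *local average* if $w_0=0$, the treated weights are nonnegative and sum to $1$, and the control weights are nonpositive and sum to $-1$. If the regression function is Lipschitz with constant $C$ on each side, we can then take $B=C\sum_i|w_i|\,\|R_i\|$. ISY (Appendix C) give the corresponding bound for their shrinkage estimator.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$, and let $\mathrm{cv}_\alpha(r)$ be the $1-\alpha$ quantile of $|N(r,1)|$.

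### 2.2. A normal tail bound with a continuity correction

The following inequality is our main result.

**Theorem 2.1.** *Let $X_1,\dots,X_n$ be independent, with $X_i$ taking values in an interval of length $2a_i$. Define*

$$
S=\sum_{i=1}^nX_i,\qquad a=\max_i a_i>0,\qquad \sigma^2=\sum_{i=1}^na_i^2,\qquad s^2=\sigma^2+a^2.
$$

*Then, for every $z\ge1.28$,*

$$
P(S-ES\ge a+zs)\le\bar\Phi(z).\tag{2.1}
$$

*If each $X_i$ is symmetric about its mean, then (2.1) holds for every $z\ge0$.*

All proofs are in Appendix A. To prove Theorem 2.1, we reduce to two-point variables and tilt their distribution exponentially. As the tilt parameter increases, so does the tail probability. Its derivative is a sum over the observations that are *pivotal*, in the sense that their value decides whether the threshold is reached.

For unequal weights, the pivotal probabilities are generally intractable. At a distribution that maximizes the tail probability for a given mean, however, the first-order conditions make them proportional to the ranges. They then cancel from the odds of the tail event, which leaves a comparison of two one-dimensional integrals. The pivotal observation appears twice in these integrals, which is the source of the term $a^2$ in $s^2$.

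**Remark 2.1.** Without symmetry, some restriction on $z$ is necessary. For two Bernoulli variables with mean $3/4$, we have $P(S-ES\ge a)=9/16>\bar\Phi(0)$. We chose $1.28$ to cover the 90% level and do not claim that it is the smallest possible value. In the symmetric case, (2.1) is an equality at $z=0$ for any odd number of fair coins.

### 2.3. Finite-sample validity and sharpness

We apply Theorem 2.1 to $X_i=w_iY_i$, so that

$$
a=\|w\|_\infty/2,\qquad \sigma=\|w\|_2/2,\qquad s^2=\sigma^2+a^2.
$$

The Gaussian interval in ISY is $\hat\tau\pm\sigma\,\mathrm{cv}_\alpha(B/\sigma)$. We replace its half-length with

$$
\chi_\alpha\equiv a+s\cdot\mathrm{cv}_\alpha(B/s).
$$

**Theorem 2.2.** *Suppose that $0<\alpha\le0.1$. For all independent outcomes in $[0,1]$ such that $|E\hat\tau-\tau|\le B$,*

$$
P(|\hat\tau-\tau|\le\chi_\alpha)\ge1-\alpha\qquad\text{and}\qquad P(\tau\ge\hat\tau-B-a-z_\alpha s)\ge1-\alpha.
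$$

Because $\chi_\alpha$ does not depend on the outcomes, the weights may be chosen to minimize it.

The next theorem shows that the additive term $a$ cannot be reduced, even if the largest weight is counted any fixed number of times in the variance.

**Theorem 2.3.** *Fix $\alpha\in(0,1)$, $\kappa\in[0,1)$, and $L\ge0$. Let $C=0$, let each side contain $m$ observations, and let $\hat\tau$ be the difference in means, so that $B=0$. If the outcomes are Bernoulli with mean $1/2$, then the interval*

$$
\hat\tau\pm\left(\kappa a+z_{\alpha/2}\sqrt{\sigma^2+La^2}\right)
$$

*has coverage strictly below $1-\alpha$ for infinitely many $m$.*

**Remark 2.2.** We do not know whether $s$ can be replaced with $\sigma$ at the levels considered here. Since $s-\sigma\le a^2/(2\sigma)$, this part of the correction is of smaller order than $a$ when $a/\sigma\to0$.

**Remark 2.3.** ISY leave fuzzy designs for future work. Theorem 2.2 covers them through the Anderson–Rubin construction of Noack and Rothe (2024). Let the pairs $(Y_i,D_i)\in[0,1]\times\{0,1\}$ be independent. Estimate the jumps $\tau_Y$ and $\tau_D$ with the same weights, with bias bounds $B_Y$ and $B_D$. For any $\vartheta$, the variable $Y_i-\vartheta D_i$ lies in an interval of length $1+|\vartheta|$. Hence, for $\alpha\le0.1$, the set

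$$
\left\{\vartheta:\ \frac{|\hat\tau_Y-\vartheta\hat\tau_D|}{1+|\vartheta|}\le a+s\cdot\mathrm{cv}_\alpha\!\left(\frac{B_Y+|\vartheta|B_D}{(1+|\vartheta|)s}\right)\right\}
$$

contains $\tau_Y/\tau_D$ with probability at least $1-\alpha$, however small $\tau_D\ne0$ is.

## 3. Comparison with existing intervals

### 3.1. Theoretical comparisons

We compare the intervals along a sequence of designs. Let $\gamma_r^*(0)$ be the upper critical value of ISY's two-sided test of $\tau=0$ for binary outcomes (their Section 4.2). Let $\gamma_H$ be the half-length of their refined Hoeffding interval (their Appendix C.2). All procedures use the same estimator.

**Theorem 3.1.** *Fix $\alpha\le0.1$. Consider the Lipschitz class and a sequence of local averages with $B=C\sum_i|w_i|\,\|R_i\|$. Suppose that*

$$
a/\sigma\to0,\qquad \max_{i:\,w_i\ne0}C\|R_i\|\to0,\qquad B/\sigma\to r<\infty.
$$

*Then $\chi_\alpha/\sigma\to\mathrm{cv}_\alpha(r)$. If $\chi'$ is nonrandom and $\hat\tau\pm\chi'$ has uniform coverage $1-\alpha$ for binary outcomes, then $\liminf\chi'/\chi_\alpha\ge1$. In addition,*

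$$
\liminf\gamma_r^*(0)/\sigma\ge r+z_{\alpha/2},\qquad \liminf\gamma_H/\sigma\ge r+\sqrt{2\log(1/\alpha)}.
$$

Thus, finite-sample validity for all bounded outcomes has no first-order cost relative to the best fixed-length interval for binary outcomes with the same center.

Kernel weights that minimize the worst-case MSE separately on two symmetric sides give $r=1$, because on each side the squared bias is half of the variance. With $\alpha=0.05$, the three constants in Theorem 3.1 are then $2.646$, $2.960$, and $3.448$.

The comparison with $\gamma_r^*(0)$ concerns a zero effect. For large $|\tau|$, ISY's binary procedure benefits from smaller variances and may give a shorter interval.

### 3.2. Numerical comparisons

Table 3.1 revisits ISY's flat design with 50 observations on each side, in which the Gaussian interval undercovers. The first three rows use the difference in means and are computed from the formulas and the binomial distribution. The last row is the simulation result that ISY report for their own estimator.

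| Interval | Length | Coverage | Guaranteed for |
|---|---|---|---|
| Gaussian | 0.392 | 0.943 | normal outcomes |
| Corrected Gaussian | 0.414 | 0.965 | bounded outcomes |
| Hoeffding | 0.543 | 0.993 | bounded outcomes |
| ISY, simulated | 0.414 | 0.963 | binary outcomes |

*Table 3.1. Nominal 95% intervals in the flat design.*

## 4. Conclusion

The Gaussian interval with variance $1/4$ is close to being valid for bounded outcomes. At conventional confidence levels, it becomes valid once the largest weight is counted twice in the variance and half of that weight is added on each side. The constant one half is the best possible. The argument uses only independence, boundedness, and a bound on the bias, so it applies equally to linear estimators outside RD designs.

## Appendix A. Proofs

### A.1. Reduction to signs and exponential tilting

Every centered distribution on an interval is a mixture of centered distributions with at most two atoms in that interval (Kallenberg, 2002, Chapter 14). We apply this to each $X_i-EX_i$ and condition on the mixing variables. In the symmetric case, we condition on the values $|X_i-EX_i|$ instead.

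Degenerate summands can be deleted; if none remain, the probability in (2.1) is zero. Replacing each $a_i$ with the actual half-range only lowers the threshold. After rescaling so that $s=1$, it therefore suffices to consider

$$
S=\sum_ib_i\varepsilon_i,\qquad 0<b_i\le a=\max_jb_j,\qquad\sum_ib_i^2=1-a^2,
$$

where the $\varepsilon_i\in\{-1,1\}$ are independent with means $\delta_i$. Note that $a\le1/\sqrt2$. In the symmetric case, $\delta=0$.

Let $t=ES+a+z$, and keep $t$ fixed from now on. Define $F(\delta)=P_\delta(S\ge t)$, which is a polynomial on $[-1,1]^n$. The given vector of means belongs to the compact set

$$
\mathcal D=\Big\{\delta\in[-1,1]^n:\ \sum_ib_i\delta_i=t-a-z\Big\}.
$$

For $\delta\in\mathcal D$ and $\theta\in\mathbb R$, define

$$
v_i=b_i^2(1-\delta_i^2),\qquad \nu=\sum_iv_i,\qquad \lambda_i=b_i^{-1}\partial_iF(\delta),
$$

$$
M_i(\theta)=\cosh b_i\theta+\delta_i\sinh b_i\theta,\qquad \Lambda(\theta)=\sum_i\{\log M_i(\theta)-b_i\delta_i\theta\}.
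$$

After tilting by $e^{\theta S}$, the signs remain independent, and their means satisfy

$$
\delta_i(\theta)=\frac{\delta_i+\tanh b_i\theta}{1+\delta_i\tanh b_i\theta},\qquad \delta_i'(\theta)=b_i\{1-\delta_i(\theta)^2\}=\frac{v_i}{b_iM_i(\theta)^2}.
$$

In particular, $\Lambda''=\sum_iv_i/M_i^2\le1$. Let $f(\theta)=F(\delta(\theta))$.

**Lemma A.1.** *Let $z\ge0$ and $\delta\in\mathcal D$. For $\theta\ge0$,*

$$
f'(\theta)\ge e^{z\theta-\Lambda(\theta)}\sum_i\lambda_iv_i\frac{e^{(a-b_i)\theta}}{M_i(\theta)},\tag{A.1}
$$

*and the reverse inequality holds for $\theta\le0$. Moreover, $\lambda_i\ge0$, $f(-\infty)=0$, and*

$$
\sum_i\lambda_iv_i\ge(z+a)F(\delta).\tag{A.2}
$$

*Proof.* Let $S_{-i}=S-b_i\varepsilon_i$ and $A_i=\{t-b_i\le S_{-i}<t+b_i\}$. Then $\partial_iF(\delta)=P_\delta(A_i)/2\ge0$, and

$$
\partial_iF(\delta(\theta))=\frac{E_\delta[e^{\theta S_{-i}}1_{A_i}]}{2\prod_{j\ne i}M_j(\theta)}.
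$$

On $A_i$, we have $e^{\theta S_{-i}}\ge e^{\theta(t-b_i)}$ for $\theta\ge0$, and the reverse for $\theta\le0$. Substitute these bounds into $f'=\sum_i\delta_i'(\theta)\,\partial_iF(\delta(\theta))$. Since $e^{\theta t}/\prod_jM_j=e^{(z+a)\theta-\Lambda}$, we obtain (A.1) and its reverse.

At $\theta=0$, we obtain $\sum_i\lambda_iv_i=f'(0)=E_\delta[(S-ES)1\{S\ge t\}]$, which implies (A.2). Finally, as $\theta\to-\infty$, the tilted distribution concentrates on the smallest value in the support of $S$. This value is at most $ES<t$, so $f(-\infty)=0$. ∎

To compare (A.1) with a normal density, let

$$
H_j(\theta)=\tfrac12b_j^2\theta^2+b_j\delta_j\theta-\log M_j(\theta).
$$

Then $H_j(0)=H_j'(0)=0$ and $H_j''(\theta)=b_j^2\delta_j(\theta)^2$. The right-hand side of (A.1) equals

$$
e^{z\theta-\theta^2/2}\sum_i\lambda_iv_ie^{G_i(\theta)},\tag{A.3}
$$

where

$$
G_i(\theta)=\sum_jH_j(\theta)+H_i(\theta)+\tfrac12(a^2-b_i^2)\theta^2+(a-b_i-b_i\delta_i)\theta.
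$$

Let $V_z$ be a $N(z,1)$ variable conditioned to be positive. When $\nu>0$, define

$$
\pi_i=v_i/\nu,\qquad\Delta(z)=\sum_i\pi_iE[G_i(V_z)],\qquad\beta(a)=\max\Big\{0,\log\frac{1.754}{1.28+a}\Big\}.
$$

The following lemma is proved in Section A.3.

**Lemma A.2.** *For every $\delta\in[-1,1]^n$ with $\nu>0$, we have $\Delta(1.28)\ge\min\{-\frac12\log\nu,\ \beta(a)\}$.*

### A.2. Proof of Theorem 2.1

Let $z\ge1.28$, let $\delta$ maximize $F$ over $\mathcal D$, and write $F=F(\delta)$. We may assume that $F>0$. If $|\delta_i|<1$ and $|\delta_j|<1$, we can move in both directions along $e_i/b_i-e_j/b_j$ without leaving $\mathcal D$. Hence, $\lambda_i$ has a common value $\lambda$ over all $i$ with $v_i>0$. By (A.2), $\lambda\nu>0$.

Let $\rho=\bar\Phi/\phi$ be Mills' ratio. We use the following standard facts: $\rho'(x)=x\rho(x)-1$; both $\rho(x)$ and $1/\rho(x)-x$ are decreasing; and $1/2\le x\rho(x)\le1$ for $x\ge1$.

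First, we integrate over $\theta\le0$. By the reverse of (A.1) and the Cauchy–Schwarz inequality,

$$
f'(\theta)\le\lambda e^{z\theta-\Lambda}\sum_i\frac{v_i}{M_i}\le\lambda\sqrt{\nu\Lambda''}\,e^{z\theta-\Lambda}.
$$

Let $q=z-\Lambda'(\theta)\ge z$. Since $q\rho(q)\ge1/2$ and $\Lambda''\le1$,

$$
\frac{d}{d\theta}\left[\rho(q)e^{z\theta-\Lambda}\right]=\left[q\rho(q)+\{1-q\rho(q)\}\Lambda''\right]e^{z\theta-\Lambda}\ge\frac{1+\Lambda''}{2}e^{z\theta-\Lambda}\ge\sqrt{\Lambda''}\,e^{z\theta-\Lambda}.
$$

It follows that $F=\int_{-\infty}^0f'\le\lambda\sqrt\nu\,\rho(z)$. Together with (A.2), this gives

$$
\lambda\nu\ge\frac{F}{\rho(z)}\max\{\sqrt\nu,\ (z+a)\rho(z)\}.\tag{A.4}
$$

Next, we integrate over $\theta\ge0$. By (A.1), (A.3), and Jensen's inequality,

$$
1-F\ge\int_0^\infty f'\ge\lambda\nu\,\frac{\Phi(z)}{\phi(z)}\sum_i\pi_iE\big[e^{G_i(V_z)}\big]\ge\lambda\nu\,\frac{\Phi(z)}{\phi(z)}\,e^{\Delta(z)}.
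$$

Combining this with (A.4), we obtain

$$
\frac{1-F}{F}\ge\frac{\Phi(z)}{\bar\Phi(z)}\,e^{\Delta(z)}\max\{\sqrt\nu,\ (z+a)\rho(z)\}.\tag{A.5}
$$

It remains to show that the product of the last two factors is at least one. The function $G=\sum_i\pi_iG_i$ is convex with $G(0)=0$, so $G(\theta)/\theta$ is nondecreasing on $(0,\infty)$. The ratio $\Delta(z)/EV_z$ is the mean of this function under the density proportional to $\theta e^{z\theta-\theta^2/2}$. These densities have monotone likelihood ratios, so the ratio is nondecreasing in $z$. The same is true of $EV_z$. Since $\Delta(1.28)\ge0$ by Lemma A.2, we have $\Delta(z)\ge\Delta(1.28)$.

In addition, the positive part of

$$
1-(z+a)\rho(z)=\rho(z)\{1/\rho(z)-z-a\}
$$

is nonincreasing in $z$. Since $1/\rho(1.28)=1.7536\ldots<1.754$, it follows that $(z+a)\rho(z)\ge e^{-\beta(a)}$. Lemma A.2 and (A.5) now give $(1-F)/F\ge\Phi(z)/\bar\Phi(z)$, which proves (2.1).

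Finally, consider the symmetric case, with $z\ge0$. We apply Lemma A.1 at $\delta=0$ without maximizing, and again assume that $F>0$. The function

$$
g(\theta)=\sum_i\lambda_iv_ie^{G_i(\theta)-(a-b_i)\theta}
$$

is positive, even, and nondecreasing on $[0,\infty)$. Since $a\ge b_i$, we have $f'\ge e^{z\theta-\theta^2/2}g$ for $\theta\ge0$, and the reverse for $\theta\le0$. Hence,

$$
\frac F{1-F}\le\frac{E[e^{-2zV_z}g(V_z)]}{E[g(V_z)]}\le E[e^{-2zV_z}]=\frac{\bar\Phi(z)}{\Phi(z)}.
$$

The second inequality holds because a nonincreasing and a nondecreasing function of $V_z$ are nonpositively correlated. ∎

### A.3. Proof of Lemma A.2

**Constants.** Let $V=V_{1.28}$ and $m_k=EV^k$. Then $m_1=1.28+\phi(1.28)/\Phi(1.28)=1.47544\ldots$, and $m_{k+1}=1.28m_k+km_{k-1}$ for $k\ge1$.

Let $\omega$ be the measure on $(0,\infty)$ with density $E(V-\theta)_+$. Its moments are $\mu_k=m_{k+2}/\{(k+1)(k+2)\}$. To five decimals,

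$$
\mu_0=1.44428,\quad\mu_1=1.10804,\quad\mu_2=1.43129,\quad\mu_3=2.42888,\quad\mu_4=4.93523.
$$

In particular, $2\mu_1-m_1<0.741$. The function $\beta$ is convex and nonincreasing, with $\beta(0)<0.316$, $\beta(1/3)<0.084$, and $\beta(1/2)=0$.

For scalars $b\in(0,1/\sqrt2]$ and $\delta\in[-1,1]$, write $T=\tanh b\theta$ and define

$$
K=K(b,\delta)=\int\Big(\frac{\delta+T}{1+\delta T}\Big)^2d\omega\in[0,\mu_0].
$$

By Taylor's formula, $E[H_j(V)]=b_j^2K(b_j,\delta_j)$.

**Step 1: lower bounds on $K$.** The function

$$
\frac{\tanh\sqrt y}{\sqrt y}=\sum_{k\ge1}\frac{8}{(2k-1)^2\pi^2+4y}
$$

is positive, decreasing, and convex in $y$, and so is its square. Jensen's inequality under $\theta^2d\omega/\mu_2$ gives

$$
K(b,0)=\int T^2d\omega\ge\frac{\mu_2^2}{\mu_4}\tanh^2\!\Big(b\sqrt{\mu_4/\mu_2}\Big).
$$

The right-hand side exceeds $0.125$ at $b=1/3$ and $0.31$ at $b=1/\sqrt2$. Since $K(b,0)/b^2$ is decreasing in $b$,

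$$
K(b,0)\ge1.12b^2\ \text{ for }b\le1/3,\qquad K(b,0)\ge0.62b^2\ \text{ for }b\le1/\sqrt2.\tag{A.6}
$$

Suppose that $\delta=-x\le0$. Then

$$
K\ge\mu_0x^2-2\mu_1bx+K(b,0),\qquad K\ge\mu_0x^2-0.854b,\qquad K\ge\mu_0x^2/3.\tag{A.7}
$$

The first bound follows from $1-xT\le1$ and $T\le b\theta$. The second holds because the integrand equals $x^2$ at $\theta=0$ and has derivative at most $4b/(3\sqrt3)$ in absolute value.

For the third bound, we may assume that $x=\tanh\eta$ with $0<\eta<\infty$. By concavity of $\tanh$ on $[0,\infty)$,

$$
\tanh^2(\eta-b\theta)\ge x^2\min\{1,(1-y)^2\}=x^2\big[1-\{y(2-y)\}_+\big],\qquad y=b\theta/\eta.
$$

In the variable $y$, the measure $\omega$ is a mixture of triangular densities proportional to $(\ell-y)_+$. Under such a density, the mean of $\{y(2-y)\}_+$ is $2\ell/3-\ell^2/6$ if $\ell\le2$ and $8(\ell-1)/(3\ell^2)$ if $\ell\ge2$. Both are at most $2/3$, which proves the bound.

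Suppose instead that $\delta\ge0$. Then $K$ is nondecreasing in $b$, and

$$
K=\mu_0\delta^2+(1-\delta^2)J,\qquad J=\int\left[T^2+(1-T^2)\{1-(1+\delta T)^{-2}\}\right]d\omega\ge K(b,0).\tag{A.8}
$$

We have $1-(1+y)^{-2}\ge2y-3y^2$ for $y\ge0$, and $T-T^3\ge b\theta-\frac43(b\theta)^3$. Hence,

$$
J\ge K(b,0)+2\big(\mu_1-\tfrac43\mu_3b^2\big)b\delta-3\mu_2b^2\delta^2.
$$

For $b\le1/3$, the coefficient of $b\delta$ is at least $1.49>m_1$. Thus,

$$
J\ge1.12b^2+m_1b\delta-0.478\delta^2\qquad(b\le1/3).\tag{A.9}
$$

The right-hand side of (A.9) is at most $0.251$. Substituting it into (A.8), we obtain

$$
K\ge0.715\delta^2+1.12b^2+m_1b\delta\qquad(b\le1/3).\tag{A.10}
$$

**Step 2: reduction to one observation.** Fix $c\in[0,\mu_0]$. For $|\delta|<1$, let

$$
Q=Q(b,\delta)=\frac{K-c\delta^2}{1-\delta^2}.
$$

Write $K_j$ and $Q_j$ for the values at $(b_j,\delta_j)$. We have $\sum_jb_j^2\delta_j^2=1-a^2-\nu$, and $K_j=\mu_0\ge c$ whenever $|\delta_j|=1$. Therefore,

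$$
\sum_jb_j^2K_j\ge c(1-a^2-\nu)+\nu\sum_{i:\,v_i>0}\pi_iQ_i.
$$

It follows that $\Delta(1.28)$ is at least the $\pi$-weighted average, over $(b,\delta)=(b_i,\delta_i)$, of

$$
\Psi(\nu)=c(1-a^2-\nu)+\nu Q+b^2K+\mu_0(a^2-b^2)+m_1(a-b-b\delta).
$$

Since $v_i\le\nu\le1-a^2$, it suffices to find $c$, depending only on $a$, such that

$$
\Psi(\nu)\ge\min\{-\tfrac12\log\nu,\ \beta(a)\}\quad\text{for }\ b^2(1-\delta^2)\le\nu\le1-a^2,\tag{A.11}
$$

whenever $b\le a$ and $|\delta|<1$. Note that $\Psi$ is affine in $\nu$.

**Step 3: the case $a\le1/3$.** Take $c=3/4$. Then

$$
\Psi(\nu)\ge\psi(\nu)\equiv c(1-\nu)+\nu Q-cb^2-m_1b\delta.
$$

Let $\nu_*=e^{-2\beta(a)}=\{(1.28+a)/1.754\}^2$, which lies in $[0.5325,0.8461]$. Since $\psi$ is affine and $-\frac12\log\nu$ is convex, (A.11) follows if

$$
\psi(0)\ge\beta(a),\qquad\psi(\nu_*)\ge\beta(a),\qquad\psi(1)\ge0.
$$

For the first inequality, $\psi(0)\ge c-ca^2-m_1a$. This lower bound is concave in $a$ and exceeds $\beta(a)$ at $a=0$ and $a=1/3$, hence also in between.

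For the other two, we use

$$
\nu_*\ge0.532+0.832a,\qquad a(1-\nu_*)\le0.066,\qquad c(1-\nu_*)\ge\beta(a)+0.031.\tag{A.12}
$$

The first bound comes from expanding the square, and it implies the second. The third holds because $c(1-\nu)+\frac12\log\nu$ is concave and exceeds $0.031$ at both ends of $[0.5325,0.8461]$.

Suppose that $\delta\ge0$. By (A.8) and (A.9), $Q\ge0.216\delta^2+1.12b^2+m_1b\delta$. Hence, $\psi(1)\ge0$, and (A.12) gives

$$
\psi(\nu_*)-\beta(a)\ge0.031+(1.12\nu_*-0.75)b^2+(0.115\delta^2-0.0974\delta).
$$

The last term is at least $-0.021$. The middle term is negative only if $a<0.17$, in which case it is at least $-0.154(0.17)^2>-0.005$. Thus, $\psi(\nu_*)\ge\beta(a)$.

Suppose that $\delta=-x\le0$. Then

$$
(1-x^2)\psi(1)=K-cx^2+(1-x^2)\,b\,(m_1x-cb).
$$

If $x\ge0.65$, then $m_1x\ge cb$, and the second bound in (A.7) gives $K-cx^2\ge0.694x^2-0.285>0$. If $x\le0.65$, then $b(m_1x-cb)\le0.237$, and (A.6) and the first bound in (A.7) give

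$$
(1-x^2)\psi(1)\ge0.457x^2-0.741bx+0.37b^2\ge0,
$$

because the discriminant is negative. In both cases, $\psi(1)\ge0$. Since $\psi(0)\ge c(1-a^2)$ when $\delta\le0$, (A.12) gives

$$
\psi(\nu_*)\ge c(1-\nu_*)(1-a^2)\ge\beta(a)+0.031-0.017>\beta(a).
$$

**Step 4: the case $a\ge1/3$.** Take $c=0.48<\mu_0/3$. By (A.7) and (A.8), $K\ge c\delta^2$, so that

$$
\min\{Q,K\}\ge K-c\delta^2.
$$

We show that $\Psi\ge\beta(a)$ at both endpoints of the range in (A.11). Recall that $\beta(a)<0.084$ and $\beta(a)\le\beta(b)$, and that $\beta(a)=0$ if $b\ge1/2$.

*The right endpoint.* Since $K\le\mu_0$,

$$
\Psi(1-a^2)\ge U+m_1(a-b),\qquad U\equiv\min\{Q,K\}-m_1b\delta.
$$

If $\delta=-x\le0$, the first bound in (A.7) gives

$$
U\ge0.964x^2-0.741bx+K(b,0)\ge K(b,0)-0.143b^2.\tag{A.13}
$$

We consider three ranges of $b$.

- Let $b\le1/3$. By (A.6), (A.10), and (A.13), $U\ge0.97b^2$ for either sign of $\delta$. The function $0.97b^2+m_1(1/3-b)$ is decreasing on this range. Hence, $\Psi(1-a^2)\ge0.97/9>0.084$.

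- Let $1/3\le b\le1/2$. If $\delta\le0$, then (A.13) and $K(b,0)\ge K(1/3,0)$ give $U\ge0.124-0.036>0.084$. If $\delta\ge0$, then (A.10) and $K(b,\delta)\ge K(1/3,\delta)$ give
$$
U\ge0.124+0.235\delta^2-m_1(b-\tfrac13)\delta\ge0.124-2.32(b-\tfrac13)^2.
$$
This bound is concave in $b$ and exceeds $\beta(b)$ at $b=1/3$ and $b=1/2$, hence also in between.

- Let $b\ge1/2$. If $\delta\le0$, then $U\ge0$ by (A.6) and (A.13). If $\delta\ge0$, then (A.6) and (A.8) give
$$
Q\ge0.964\delta^2+0.62b^2,\qquad K\ge1.134\delta^2+0.62b^2.\tag{A.14}
$$
Thus, $U\ge0$, because $m_1^2<4(0.964)(0.62)$.

*The left endpoint.* Since $\mu_0\ge c$,

$$
\begin{aligned}
\Psi\big(b^2(1-\delta^2)\big)&=c(1-a^2-b^2)+2b^2K+\mu_0(a^2-b^2)+m_1(a-b-b\delta)\\
&\ge W\equiv c(1-2b^2)+2b^2K-m_1b\delta.
\end{aligned}
$$

Let $b\le1/2$. Using $K\ge\mu_0\delta^2$ when $\delta\ge0$ and $K\ge0$ otherwise, we obtain

$$
W\ge c(1-2b^2)-\frac{m_1^2}{8\mu_0}\ge0.29-0.96b^2.
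$$

This exceeds $0.084$ for $b\le1/3$. It is concave and positive at $b=1/2$, so it also exceeds $\beta(b)$ on $[1/3,1/2]$.

Let $b\ge1/2$. If $\delta\le0$, then $W\ge0$ because $2b^2\le1$. If $\delta\ge0$, then (A.14) gives

$$
W\ge0.48-0.96b^2+1.24b^4-\frac{m_1^2}{8(1.134)}\ge0.48-0.186-0.241>0.
$$

This establishes (A.11) in all cases. ∎

### A.4. Proofs of the remaining results

*Proof of Theorem 2.2.* Let $d=(E\hat\tau-\tau)/s$ and $k=\mathrm{cv}_\alpha(B/s)$. Since $\bar\Phi(k-B/s)\le\alpha$ and $|d|\le B/s$, we have $k\pm d\ge z_\alpha>1.28$. Applying Theorem 2.1 to $\sum_iw_iY_i$ and to its negative, we obtain

$$
P(|\hat\tau-\tau|>a+ks)\le\bar\Phi(k-d)+\bar\Phi(k+d)=P(|N(d,1)|>k).
$$

The last probability is nondecreasing in $|d|$ and equals $\alpha$ at $|d|=B/s$. The one-sided statement follows from Theorem 2.1 with $z=z_\alpha$. ∎

*Proof of Theorem 2.3.* We have $\tau=0$ and $m\hat\tau=N-m$, where $N$ is binomial with $2m$ trials and success probability $1/2$. Let $x_m=z_{\alpha/2}\sqrt{m/2}$. Since $a=1/(2m)$ and $\sigma^2=1/(2m)$, the half-length of the interval multiplied by $m$ is $x_m+\kappa/2+o(1)$.

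Choose $\epsilon>0$ such that $\kappa/2+\epsilon<1/2-\epsilon$. Because $x_m\to\infty$ and $x_{m+1}-x_m\to0$, for infinitely many $m$ there is an integer $k$ with

$$
x_m+\kappa/2+\epsilon<k<x_m+1/2-\epsilon.
$$

For all large such $m$, the interval misses $\tau$ whenever $|N-m|\ge k$.

The third cumulant of $N$ is zero. The lattice Edgeworth expansion (Feller, 1971, Section XVI.4) therefore states that, uniformly over integers $k$,

$$
P(N-m\ge k)=\bar\Phi\Big(\frac{k-1/2}{\sqrt{m/2}}\Big)+o(m^{-1/2}).
$$

Hence, the noncoverage probability is at least $\alpha+2\epsilon\,\phi(z_{\alpha/2})\sqrt{2/m}+o(m^{-1/2})$. This exceeds $\alpha$ for all large $m$ in the subsequence. ∎

*Proof of Theorem 3.1.* Since $a/\sigma\to0$, we have $s/\sigma\to1$. The limit of $\chi_\alpha/\sigma$ follows from the continuity of $\mathrm{cv}_\alpha$.

Consider binary outcomes with means $\min\{1/2+C\|R_i\|,1\}$ on the treated side and $\max\{1/2-C\|R_i\|,0\}$ on the control side. This model belongs to the Lipschitz class and has $\tau=0$. Eventually $E\hat\tau=B$, and $\mathrm{Var}(\hat\tau)/\sigma^2\to1$. Since $a/\sigma\to0$, Lindeberg's theorem implies that $\hat\tau/\sigma$ converges in distribution to $N(r,1)$.

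In this model, $P(|\hat\tau|>\chi')\le\alpha$ by assumption, and $P(\hat\tau>\gamma_r^*(0))\le\alpha/2$ by the definition of $\gamma_r^*(0)$. These inequalities give the lower bounds for $\chi'$ and $\gamma_r^*(0)$.

Finally, the definition of $\gamma_H$ implies $\gamma_H\ge B$ and $\exp\{-(\gamma_H-B)^2/(2\sigma^2)\}\le\alpha$. Thus, $\gamma_H\ge B+\sigma\sqrt{2\log(1/\alpha)}$. ∎
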